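# On Intercepts for Invariant Risk Minimization: Two Environments Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant Risk Minimization (IRM) looks for a data representation whose optimal classifier is the same in every training environment. In the linear Gaussian model with $d_s$ spurious features, existing guarantees for IRM require more than $d_s$ environments, and existing lower bounds suggest that this is unavoidable. We show that two environments suffice when the loss is squared, the classifier has an intercept, and the two classes have unequal weight. More precisely, this form of IRM recovers the optimal invariant predictor on exactly those instances where the training distributions determine it. The guarantee extends to the penalized objective IRMv2 of Khezeli et al. (2021), with finitely many samples and a sharp error rate of $\lambda^{-1/3}$ in the penalty coefficient. Without an intercept, we show that their recovery theorem fails as stated, and that the correct generic threshold is $d_s+2$ environments.

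## 1 Introduction

A predictor fitted to pooled data exploits every correlation that lowers its training error, including those that change after deployment. Arjovsky et al. (2019) proposed IRM to discard such correlations by comparing several training environments. New environments are usually much harder to obtain than new samples, so the number that IRM needs is a basic measure of its usefulness.

This number has mostly been studied in the Gaussian model of Rosenfeld et al. (2021), in which $d_s$ latent features are spurious. For logistic loss, they give a guarantee with more than $d_s$ non-degenerate environments and show that IRM fails with at most $d_s$. For squared loss, Khezeli et al. (2021, Theorem 1) state a guarantee with more than $d_s$ environments, and Chen et al. (2021) prove a lower bound that is linear in $d_s$. Wald et al. (2021) use more than $2d_s$ environments for multi-domain calibration with general covariances.

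Smaller counts have come from other methods. Chen et al. (2021) need $O(\log d_s)$ environments for iterative feature matching. H. Wang et al. (2022) recover the invariant subspace from two environments with different noise variances by diagonalizing a difference of covariance matrices, and Chen et al. describe a similar procedure. Identifiability from two environments is therefore known. The question here is whether IRM itself can achieve it. For related results with few environments in regression models, see Fan et al. (2023) and Z. Wang et al. (2024).

### 1.1 Contributions

We keep the data model, the loss and the penalty of Khezeli et al. (2021), and give the classifier an intercept. If the classes are imbalanced, which reweighting can always arrange, the required number of environments falls to two, whatever $d_s$ is. Our non-degeneracy condition is weaker than theirs, and it is necessary for every method (Theorem 1).

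We then analyze the penalized objective. Every global minimizer of IRMv2 lies within $O(\lambda^{-1/3})$ of the optimal invariant predictor, given a number of samples that is linear in the dimension. The exponent is sharp, and the constant depends on neither the dimension nor the conditioning of the representation (Theorem 2).

Some change to the original formulation is needed. Without an intercept, $d_s+2$ generic environments suffice and $d_s+1$ do not (Theorem 3). Finally, we extend the two-environment guarantee to any number of classes, arbitrary class means and label shift, by using two class weightings (Theorem 4).

### 1.2 Organization

Section 2 reviews IRM, IRMv2 and the known bounds. Section 3 introduces the intercept. Section 4 states the results, Section 5 works through an example, and Section 6 concludes. The proofs are in the Appendix.

## 2 Background: Invariant Prediction

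Data $(X^e,Y^e)$ come from environments $e\in\mathcal E_{\rm tr}=\{1,\dots,m\}$. The risk of a predictor $f$ is $R_e(f)=\mathbf E_e[(f(X)-Y)^2]$. We write $\|g\|_e^2=\mathbf E_e[g^2]$.

### 2.1 Invariant Risk Minimization

**Definition 1** (Arjovsky et al., 2019). A representation $\varphi$ and a linear classifier $w$ form an *invariant pair* if $w\in\arg\min_{\tilde w}R_e(\tilde w^\top\varphi)$ for every $e\in\mathcal E_{\rm tr}$. We then call $w^\top\varphi$ an *invariant predictor*. IRM minimizes $\sum_eR_e$ over invariant predictors.

### 2.2 IRMv2: A Relaxation of IRM

Let $\mathcal I_e(\varphi)=\mathbf E_e[\varphi\varphi^\top]$, and let $w_e^\star(\varphi)$ be the least-squares classifier in environment $e$. Khezeli et al. (2021) introduce the penalty

$$\rho_e(\varphi,w)=\big\|\mathcal I_e(\varphi)^{1/2}(w-w_e^\star(\varphi))\big\|^2=R_e(w^\top\varphi)-\min_{\tilde w}R_e(\tilde w^\top\varphi).$$

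The second equality is their Lemma 1. We use the last expression as the definition when $\mathcal I_e(\varphi)$ is singular. Their objective is

$$\min_{\varphi,w}\ \sum_e \big[R_e(w^\top\varphi)+\lambda\rho_e(\varphi,w)\big].\tag{IRMv2}$$

### 2.3 The Role of the Number of Environments

The known lower bounds rest on a count. For a scalar representation, invariance of the slope imposes one equation per environment, and the $d_s$ spurious coefficients can be used to solve them. Chen et al. (2021) make this precise for least squares without an intercept.

For logistic loss, an intercept does not help. Given $m\le d_s$ linearly independent spurious means, Rosenfeld et al. (2021) construct a spurious representation for which the entire conditional law of $Y$ is invariant. Their construction therefore also survives unrestricted classifiers. An affine least-squares fit behaves differently because it is misspecified: it depends on the law of the features as well as on the conditional law of $Y$. We exploit this dependence.

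## 3 Affine IRMv2: Two Equations per Environment

We give the representation a constant coordinate that the learner cannot remove:

$$\varphi(x)=(1,\Phi x),\qquad f(x)=w_0+w^\top\Phi x .$$

The matrix $\Phi$ may have any number of rows. We call the resulting problems *affine IRM* and *affine IRMv2*. The intercept $w_0$ belongs to the classifier, so it too must be optimal in every environment. Define

$$r_e=\mathbf E_e[f-Y],\qquad k_e=\mathrm{Cov}_e(f-Y,f),\qquad V_e=\mathrm{Var}_e(f).$$

**Lemma 1.** *For any distribution with finite second moments, and with the convention $0/0=0$,*

$$\rho_e\ \ge\ r_e^2+k_e^2/V_e .$$

*Equality holds when $f$ is represented by the single row $w^\top\Phi$ with slope $1$.*

Thus $f$ is an invariant predictor if and only if $r_e=k_e=0$ for all $e$. Likewise, the predictors returned by affine IRMv2 are exactly the minimizers, over affine $f$, of

$$J(f)=\sum_eR_e(f)+\lambda P(f),\qquad P(f)=\sum_e\big(r_e^2+k_e^2/V_e\big).\tag{1}$$

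A count of equations would now suggest that about $d_s/2$ environments are needed. In the model below, however, the equations from two environments combine into a sum of squares of all the spurious coefficients.

## 4 Theoretical Results

### 4.1 Problem Setup

We use the model of Rosenfeld et al. (2021). The label $Y\in\{\pm1\}$ equals $1$ with probability $\eta\in(0,1)$, and

$$X^e=S\begin{bmatrix}Z_c\\Z_e\end{bmatrix},\qquad Z_c=\mu_cY+W_c\in\mathbb R^{d_c},\qquad Z_e=\mu_eY+W_e\in\mathbb R^{d_s}.$$

Here $S$ is left invertible and $\mu_c\ne0$. The noise $(W_c,W_e)$ is independent of $Y$, with mean zero and covariance $\mathrm{diag}(\sigma_c^2I,\sigma_e^2I)\succ0$. We assume that it is Gaussian only where stated. Put

$$\gamma=\mathbf E Y=2\eta-1,\qquad \nu=\mathrm{Var}(Y)=1-\gamma^2,\qquad \kappa=\|\mu_c\|^2/\sigma_c^2 .$$

Write $\Phi X=AZ_c+BZ_e$. Since $S$ is left invertible, every pair $(A,B)$ is possible. A predictor then has the form $f=w_0+a^\top Z_c+b^\top Z_e$, with $a=A^\top w$ and $b=B^\top w$. Its signal and noise levels are

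$$t_e=a^\top\mu_c+b^\top\mu_e,\qquad q_e=\sigma_c^2\|a\|^2+\sigma_e^2\|b\|^2 .$$

The *optimal invariant predictor* $f^\star$ is the affine least-squares fit of $Y$ on $Z_c$. Its coefficients are

$$a^\star=\frac{\nu\mu_c}{\sigma_c^2(1+\nu\kappa)},\qquad b^\star=0,\qquad w_0^\star=\gamma(1-t^\star),\qquad\text{where } t^\star=\frac{\nu\kappa}{1+\nu\kappa}.$$

Its risk is $R^\star=\nu(1-t^\star)$ in every environment, seen or unseen. Any predictor with $b\neq0$ has unbounded risk over unseen environments.

### 4.2 Invariant Prediction under Affine IRM

**Lemma 2.** *Let $\eta\ne1/2$. An affine predictor is invariant if and only if there is a number $t$ such that $w_0=\gamma(1-t)$ and*

$$t_e=t,\qquad q_e=\nu t(1-t)\qquad\text{for all }e\in\mathcal E_{\rm tr}.$$

Affine IRM therefore matches both the class-conditional means and the class-conditional variances of the prediction. Huh and Baidya (2022) proposed matching the means as a replacement for IRM. Here it is a consequence of IRM.

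Our non-degeneracy condition is the following.

> **(N)** The variances $\sigma_1^2,\dots,\sigma_m^2$ are not all equal, or the origin lies in the affine hull of $\mu_1,\dots,\mu_m$.

**Theorem 1.** *Let $\eta\neq1/2$, and let $m$, $d_c$ and $d_s$ be arbitrary.*

1. *Every invariant pair of affine IRM satisfies, for all $e,e'\in\mathcal E_{\rm tr}$,*
$$(\sigma_e^2-\sigma_{e'}^2)\,B^\top w=0\qquad\text{and}\qquad B(\mu_e-\mu_{e'})=0 .$$
*In particular, two environments with different variances force the predictor to ignore $Z_e$. If the means affinely span $\mathbb R^{d_s}$, then $B=0$.*
2. *Affine IRM has a unique optimal predictor. It equals $f^\star$ if and only if (N) holds.*
3. *Suppose that the noise is Gaussian and (N) fails. Then another model, with the same $\eta$, $d_c$ and $d_s$, has the same training distributions and a different optimal invariant predictor. No method can be correct on both.*

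For comparison, Khezeli et al. (2021) assume $m>d_s$ and write $\mu_e=\sum_{i\ne e}\alpha_i^e\mu_i$. For every $e$, they require

$$\sum_{i\ne e}\alpha_i^e\ne1,\qquad \operatorname{rank}\Gamma_e=d_s,\qquad \Gamma_e=\frac{\sigma_e^2I+\mu_e\mu_e^\top-\sum_{i\ne e}\alpha_i^e(\sigma_i^2I+\mu_i\mu_i^\top)}{1-\sum_{i\ne e}\alpha_i^e}.\tag{2}$$

Their stated conclusion, for classifiers without an intercept, is that $w=0$ or $B=0$. The first condition in (2), for a single $e$, already puts the origin in the affine hull and so implies (N). If the means also span $\mathbb R^{d_s}$, as their proof assumes, Theorem 1 gives $B=0$ with no condition on $\Gamma_e$.

**Remark 1 (balanced classes).** Weighting the loss by class replaces $\eta$ with any chosen value and leaves the class-conditional laws unchanged. When $\eta=1/2$, Theorem 1 therefore applies to the reweighted problem. The vector $a^\star$ is a positive multiple of $\mu_c$ for every weighting. Refitting a slope and an intercept to the recovered score thus gives the unweighted $f^\star$.

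**Remark 2 (general covariances).** Lemma 2 and its proof hold for noise covariance $\mathrm{diag}(\Sigma_c,\Sigma_e)$, with $q_e=a^\top\Sigma_ca+b^\top\Sigma_eb$. Two environments then force $b=0$ whenever $\Sigma_e-\Sigma_{e'}$ is definite. Z. Wang et al. (2024) use a similar dominance condition for a method that equalizes risks.

### 4.3 Finite Penalty and Finite Samples

Let $\hat{\mathbf E}_e$ denote the sample average in environment $e$. We call the samples *$\epsilon$-accurate* if

$$\big|\hat{\mathbf E}_e[gh]-\mathbf E_e[gh]\big|\le\epsilon\|g\|_e\|h\|_e$$

for all $e$ and all affine functions $g,h$ of $(Y,Z_c,Z_e)$. The population problem is the case $\epsilon=0$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the smallest and largest of the $\sigma_e$.

**Theorem 2.** *Let $\eta\ne1/2$ and $\sigma_{\max}>\sigma_{\min}$. There is a constant $C$, depending only on $m$, $\eta$, $\kappa$, $\sigma_{\max}/\sigma_{\min}$ and an upper bound on $\max_e\|\mu_e\|/\sigma_{\min}$, such that the following hold for $\lambda\ge C$.*

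1. *If the samples are $\lambda^{-2/3}$-accurate, then empirical affine IRMv2 has a global minimizer, and every global minimizer satisfies*
$$|w_0-w_0^\star|+\sigma_c\|a-a^\star\|+\sigma_{\min}\|b\|\le C\lambda^{-1/3}.$$
2. *For Gaussian noise, $n\ge C\lambda^{4/3}(d_c+d_s+\log(1/\delta))$ independent samples per environment are $\lambda^{-2/3}$-accurate with probability at least $1-\delta$.*
3. *If the origin is not in the affine hull of the means, there is a model-dependent $c>0$ such that every population minimizer has $\|b\|\ge c\lambda^{-1/3}$ for all large $\lambda$.*

For fixed $\delta$, taking $\lambda$ of order $(n/(d_c+d_s))^{3/4}$ gives an error of order $((d_c+d_s)/n)^{1/4}$ from two environments. Part 3 applies, for example, to any two linearly independent means. It shows that the rate in $\lambda$ is sharp. We do not claim that the rate in $n$ is optimal.

### 4.4 The Threshold without an Intercept

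We now return to the exact setting of Khezeli et al. (2021), in which $f=w^\top\Phi X$.

**Theorem 3.** *Consider IRM with squared loss and no intercept, for any $\eta$.*

1. *Let $m\ge d_s+2$. For every choice of variances and Lebesgue-almost every $(\mu_1,\dots,\mu_m)$, every invariant pair has $B=0$.*
2. *Let $m\le d_s+1$ and $\kappa>1$. For every choice of variances and of affinely independent means, some invariant pair has $B^\top w\ne0$.*
3. *Let $m\le d_s+1$. On a nonempty open set of model parameters, every solution of IRM has $B^\top w\ne0$.*

Part 2 contradicts their Theorem 1 in every dimension. To see this, take $d_s+1$ affinely independent means with $\sum_ip_i\mu_i=0$, where $p_i>0$ and $\sum_ip_i=1$. Then $1-\sum_{i\neq e}\alpha_i^e=1/p_e$ and $\Gamma_e=\sum_ip_i(\sigma_i^2I+\mu_i\mu_i^\top)\succ0$, so (2) holds. Their proof relies on $\Gamma_e$ varying with $e$, whereas here it is constant. Our use of a parity argument for part 2 follows Chen et al. (2021), who treat $m\le d_s$.

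### 4.5 Arbitrary Class Means and Label Shift

Lemma 2 uses the symmetry of the class means $\pm\mu_e$. A second class weighting removes this restriction. Let $Y\in\{1,\dots,K\}$ with $K\ge2$, and let

$$Z_c=\mu_{c,Y}+W_c,\qquad Z_e=\mu_{e,Y}+W_e .$$

The class means are arbitrary, and $S$ and the noise are as before. The class probabilities are positive and may depend on $e$. Let $T\in\mathbb R^{K-1}$ collect the indicators of the first $K-1$ classes.

We reweight each environment to two fixed priors. The prior $\pi_1$ is uniform, and $\pi_2(y)=1/(2K^2)$ for $y<K$. Reweighting to one fixed prior before applying IRM appears in Wang and Veitch (2022). We call $\Phi$ *doubly invariant* if, for each $j\in\{1,2\}$, one affine function $f_j$ of $\Phi X$ minimizes the $\pi_j$-weighted squared error for $T$ in every environment.

**Theorem 4.** *Suppose that two environments have different variances. For every doubly invariant $\Phi$, the predictors $f_1$ and $f_2$ depend on $Z_c$ alone. Minimizing their total risk over such $\Phi$ returns the two weighted least-squares fits of $T$ on $Z_c$.*

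## 5 An Example

Let $d_c=d_s=1$ and $\mu_c=\sigma_c=1$. Take $(\mu_1,\sigma_1^2)=(3,3)$ and $(\mu_2,\sigma_2^2)=(2,5)$. Condition (2) holds, with $\alpha_2^1=3/2$, $\alpha_1^2=2/3$ and $\Gamma_1=\Gamma_2=3$. The optimal classifiers on the spurious representation $\Phi X=Z_c+Z_e$ are as follows.

| | Environment 1 | Environment 2 |
|---|---|---|
| Slope without an intercept | $4/(16+4)=1/5$ | $3/(9+6)=1/5$ |
| Risk without an intercept | $1/5$ | $2/5$ |
| $(w_0,w)$ with an intercept, $\eta=3/4$ | $(1/8,\ 3/16)$ | $(4/17,\ 3/17)$ |

Without an intercept, the pair is invariant although $w\ne0$ and $B\ne0$. The same is true for one-hot targets, whose least-squares coefficients are $\eta$ and $-(1-\eta)$ times the slope above. The best linear predictor based on $Z_c$ has risk $1/2$, so IRM selects a spurious predictor.

With an intercept and $\eta=3/4$, this representation is rejected. By Theorem 1, affine IRM returns $f^\star=(2+3Z_c)/7$.

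## 6 Conclusion

In the linear Gaussian model, the need for many environments comes from the choice of loss and classifier class. With squared loss, an intercept and unequal class weights, IRM succeeds whenever the optimal invariant predictor is identifiable, and two generic environments are enough. Without the intercept, the generic threshold is $d_s+2$. Like earlier guarantees for IRM in this model, ours concern global minimizers and linear representations. They do not address the convergence of gradient methods or nonlinear representations.

## Appendix A: Mathematical Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By Pythagoras, $\rho_e$ is the squared norm of the projection of $f-Y$ onto the span of $1$ and the coordinates of $\Phi X$. This span contains the orthogonal functions $1$ and $f-\mathbf E_ef$. The projections onto them have squared norms $r_e^2$ and $k_e^2/V_e$. For the single row $w^\top\Phi$, these two functions generate the whole span. ∎

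*Proof of Lemma 2.* The predictor equals $w_0+t_eY$ plus centered noise of variance $q_e$ that is independent of $Y$. Hence

$$r_e=w_0-\gamma(1-t_e),\qquad V_e=\nu t_e^2+q_e,\qquad k_e=q_e-\nu t_e(1-t_e).\tag{3}$$

Since $\gamma\ne0$, the equations $r_e=0$ say that every $t_e$ equals $t=1-w_0/\gamma$. The equations $k_e=0$ then say that $q_e=\nu t(1-t)$. Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 1

*Part 1.* By Lemma 2,

$$0=q_e-q_{e'}=(\sigma_e^2-\sigma_{e'}^2)\|b\|^2 .$$

This proves the first identity, and it shows that $\sigma_e^2b$ does not depend on $e$.

Next, $t\ne1$. Otherwise $q_e=0$, so $a=0$ and $b=0$, which gives $t=0$. The normal equations $\mathrm{Cov}_e(\Phi X,f-Y)=0$ read

$$\sigma_c^2Aa+\sigma_e^2Bb=\nu(1-t_e)(A\mu_c+B\mu_e).\tag{4}$$

Subtracting these equations for $e$ and $e'$ gives $B(\mu_e-\mu_{e'})=0$.

*Part 2.* The predictor $f^\star$ is always invariant. If the variances are not all equal, every invariant predictor has $b=0$. Among predictors with $b=0$, the risk is uniquely minimized by $f^\star$.

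Now suppose that $\sigma_e=\sigma$ for all $e$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\mathrm{span}\{\mu_e-\mu_{e'}\}$. Then $\Pi\mu_e=\mu_0$ for all $e$, where $\mu_0$ is the point of the affine hull closest to the origin. By part 1, every invariant predictor has $b=\Pi b$, so it is an affine function of $(Z_c,\Pi Z_e)$.

The first two moments of $(Y,Z_c,\Pi Z_e)$ do not depend on $e$. The least-squares fit on $(Z_c,\Pi Z_e)$ is therefore invariant, and it is the unique optimal predictor. For this fit, (4) gives $\sigma^2b=\nu(1-t)\mu_0$ with $t\ne1$. It therefore equals $f^\star$ exactly when $\mu_0=0$.

*Part 3.* Here $\sigma_e=\sigma$ for all $e$, and $\mu_0\ne0$. Consider the standardized coordinates

$$\xi=\frac{\mu_c^\top Z_c}{\sigma_c\|\mu_c\|},\qquad \xi'=\frac{\mu_0^\top Z_e}{\sigma\|\mu_0\|}.$$

Let $\Omega$ be the linear map of $Z=(Z_c,Z_e)$ that exchanges $\xi$ and $\xi'$. It fixes the component of $Z_c$ orthogonal to $\mu_c$ and the component of $Z_e$ orthogonal to $\mu_0$. In the coordinates $(Z_c/\sigma_c,Z_e/\sigma)$, this map is an orthogonal involution, so it preserves the law of the noise.

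Since $\mu_0^\top\mu_e=\|\mu_0\|^2$, the first block of $Z'=\Omega Z$ has conditional mean $\mu_c'Y$, where

$$\mu_c'=\frac{\sigma_c\|\mu_0\|}{\sigma\|\mu_c\|}\,\mu_c\neq0 .$$

This vector does not depend on $e$. Thus $X=(S\Omega)Z'$ is a second valid model for the same training distributions. Its optimal invariant predictor is a nonconstant affine function of $\xi'$, while $f^\star$ is a nonconstant affine function of $\xi$. ∎

### A.3 Proof of Theorem 2

By rescaling the two latent blocks, we may assume that $\sigma_c=\sigma_{\min}=1$. Put $\tau=\lambda^{-1/3}$, which we may take to be small. Constants in $O(\cdot)$ depend only on the quantities listed in the theorem.

The residual $f^\star-Y$ is orthogonal to $1$ and to $Z_c$, and $\mathbf E_e[(f^\star-Y)Z_e]=-R^\star\mu_e$. Hence every affine $f$ satisfies

$$R_e(f)=R^\star+\|f-f^\star\|_e^2-2R^\star\, b^\top\mu_e.\tag{5}$$

*Part 1.* Hats denote empirical quantities. By accuracy, the empirical mean of $g$ has error at most $\tau^2\|g\|_e$. The empirical covariance of $g$ and $h$ has error at most $4\tau^2\|g\|_e\|h\|_e$.

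For existence, Lemma 1 lets us restrict attention to $\Phi X=v^\top Z$ with $v=0$ or $\|v\|=1$. On the unit sphere the empirical Gramians are positive definite, so the minimum over $(w_0,w)$ is attained and is continuous in $v$. Compactness gives a global minimizer.

Let $f$ be any minimizer of $\hat J$, the empirical version of (1), and put $p=\hat P(f)^{1/2}$.

*Step 1: comparison with $f^\star$.* At $f^\star$ we have $r_e=k_e=0$ and $V_e=\nu t^\star>0$. Hence $\hat P(f^\star)=O(\tau^4)$, and

$$\hat J(f)\le\hat J(f^\star)\le mR^\star+O(\tau).$$

It follows that $R_e(f)\le2\hat R_e(f)=O(1)$. So $\|f\|_e$, $t_e$ and $q_e$ are $O(1)$. The empirical values of $R_e,r_e,k_e,V_e$ at $f$ are therefore within $O(\tau^2)$ of the population values. By (5),

$$\sum_e\|f-f^\star\|_e^2+\lambda p^2=O(\|b\|+\tau).\tag{6}$$

*Step 2: the spurious coefficients.* We have $|\hat r_e|\le p$ and $|\hat k_e|\le p\hat V_e^{1/2}$. So $r_e$ and $k_e$ are $O(p+\tau^2)$. By (3) and $\gamma\neq0$, the same bound holds for $t_e-t_{e'}$, and then for $q_e-q_{e'}$.

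Comparing the environments with the largest and smallest variances gives $\|b\|^2=O(p+\tau^2)$. Together with (6), this yields

$$\|b\|^4=O(\tau^3\|b\|+\tau^4).$$

Therefore $\|b\|=O(\tau)$. By (6) again, $p=O(\tau^2)$ and $\|f-f^\star\|_e=O(\sqrt\tau)$. Consequently

$$\hat V_e\ge\nu t^\star/2,\qquad \hat V_e-\hat V_1=O(\tau^2),\qquad x_e:=\hat k_e/\hat V_e=O(\tau^2).$$

*Step 3: the direction of $a$.* The function $\hat J$ is smooth near $f$. Its derivative along any affine function $g$ of $Z$ vanishes, so

$$\sum_e\Big\{\hat{\mathbf E}_e[(f-Y)g]+\lambda\Big[\hat r_e\,\hat{\mathbf E}_eg+(2x_e-x_e^2)\,\widehat{\mathrm{Cov}}_e(f,g)-x_e\,\widehat{\mathrm{Cov}}_e(Y,g)\Big]\Big\}=0.\tag{7}$$

Take $g=1$ and then $g=f$, and use $\widehat{\mathrm{Cov}}_e(Y,f)=\hat V_e-\hat k_e$. After division by $1+\lambda$, we obtain

$$\sum_e\hat r_e=0,\qquad \sum_e\big(\hat k_e+\hat r_e\,\hat{\mathbf E}_ef\big)=0 .$$

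Since $\hat{\mathbf E}_ef=\hat r_e+\hat{\mathbf E}_eY=\gamma+O(\tau^2)$, these equations give $\sum_e\hat k_e=O(\tau^4)$. Hence

$$\hat V_1\sum_ex_e=\sum_e\hat k_e+\sum_e(\hat V_1-\hat V_e)x_e=O(\tau^4),$$

and so $\lambda\sum_e(2x_e-x_e^2)=O(\tau)$.

Write $a=s\mu_c/\kappa+a_\perp$, where $s=a^\top\mu_c$ and $a_\perp^\top\mu_c=0$. Take $g=a_\perp^\top Z_c=a_\perp^\top W_c$. In the population,

$$\mathbf E_eg=\mathrm{Cov}_e(Y,g)=0,\qquad \mathbf E_e[(f-Y)g]=\mathrm{Cov}_e(f,g)=\|g\|_e^2=\|a_\perp\|^2 .$$

The corresponding empirical errors are $O(\tau^2\|a_\perp\|)$. Equation (7) becomes

$$(m+O(\tau))\|a_\perp\|^2=O\big((1+\lambda\tau^2)\,\tau^2\|a_\perp\|\big)=O(\tau\|a_\perp\|).$$

Thus $\|a_\perp\|=O(\tau)$.

*Step 4: scale and intercept.* We now have $t_e=s+O(\tau)$ and $q_e=s^2/\kappa+O(\tau^2)$. Since $k_e=O(\tau^2)$, equation (3) gives

$$(\nu+1/\kappa)\,s\,(s-t^\star)=s^2/\kappa-\nu s(1-s)=O(\tau).$$

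By Step 2, $\|a-a^\star\|\le\|f-f^\star\|_e=O(\sqrt\tau)$, so $s\ge t^\star/2$. Hence $s-t^\star=O(\tau)$ and $\|a-a^\star\|=O(\tau)$. Finally, $w_0=r_e+\gamma(1-t_e)=w_0^\star+O(\tau)$.

*Part 2.* Let $D=d_c+d_s+2$. The random vector $(1,(Y-\gamma)/\sqrt\nu,W_c/\sigma_c,W_e/\sigma_e)\in\mathbb R^D$ has second-moment matrix $I$, and its sub-Gaussian norm is bounded in terms of $\eta$. Its coordinates span the affine functions of $(Y,Z)$. So $\epsilon$-accuracy means that its empirical second-moment matrix is within $\epsilon$ of $I$ in operator norm.

By Vershynin (2012, Theorem 5.39 and Remark 5.40), this deviation is at most $\max(\Delta,\Delta^2)$ with probability at least $1-2e^{-c'u^2}$, where $\Delta=(C'\sqrt D+u)/\sqrt n$. The constants $c'$ and $C'$ depend only on the sub-Gaussian norm. Set $u^2=\log(2m/\delta)/c'$ and take a union bound over the environments.

*Part 3.* Constants may now also depend on $\|\mu_0\|>0$, with $\mu_0$ the point of the affine hull closest to the origin. The vector $z=\mu_0/\|\mu_0\|^2$ satisfies $z^\top\mu_e=1$ for all $e$. For small $\beta>0$, put $t=t^\star+\beta$ and

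$$\theta=\frac{\nu t}{\nu t^2+\|a^\star\|^2},\qquad f_\beta=\gamma(1-\theta t)+\theta\big(a^{\star\top}Z_c+\beta z^\top Z_e\big).$$

Since $\|a^\star\|^2=\nu t^\star(1-t^\star)$, we have $\theta=1+O(\beta)$ and $\|f_\beta-f^\star\|_e=O(\beta)$. By (3), the predictor $f_\beta$ has $r_e=0$ and $k_e=\theta^2\beta^2\sigma_e^2\|z\|^2$. Then (5) gives

$$J(f_\beta)\le mR^\star-2mR^\star\beta+O(\beta^2+\lambda\beta^4).$$

Take $\beta=c_0\tau$ for a small constant $c_0$. For large $\lambda$, we get $J(f_\beta)\le mR^\star(1-\beta)$.

On the other hand, (5) shows that every $f$ has $J(f)\ge mR^\star\big(1-2\|b\|\max_e\|\mu_e\|\big)$. A minimizer therefore has $\|b\|\ge c_0\tau/(2\max_e\|\mu_e\|)$. ∎

### A.4 Proof of Theorem 3

Since $Y^2=1$, the normal equations without an intercept are (4) with $\nu$ replaced by $1$. Multiplying them by $w^\top$ gives $q_e=t_e(1-t_e)$, that is,

$$\big(a^\top\mu_c-\tfrac12+b^\top\mu_e\big)^2+\sigma_e^2\|b\|^2=\tfrac14-\sigma_c^2\|a\|^2\qquad\text{for all }e.\tag{8}$$

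Conversely, if (8) holds, then $\Phi X=a^\top Z_c+b^\top Z_e$ and $w=1$ form an invariant pair. Its risk is $(1-t_e)^2+q_e=1-t_e$.

*Part 1.* Suppose that $b\neq0$. Dividing (8) by $\|b\|^2$ gives a unit vector $u$ and numbers $\zeta,L$ such that

$$(\zeta+u^\top\mu_e)^2+\sigma_e^2=L\qquad\text{for all }e.\tag{9}$$

The triples $(u,\zeta,L)$ form a set of dimension $d_s+1$. For each triple, (9) confines every $\mu_e$ to at most two hyperplanes. The semialgebraic set of solutions $(u,\zeta,L,\mu_1,\dots,\mu_m)$ therefore has dimension at most

$$d_s+1+m(d_s-1)<md_s .$$

Projection does not increase semialgebraic dimension, so the means for which (9) is solvable form a null set.

Outside this set, every invariant pair has $b=0$. Then $t_e$ does not depend on $e$, and it differs from $1$ by the argument in A.2. The normal equations give $B(\mu_e-\mu_{e'})=0$. Almost every choice of means affinely spans $\mathbb R^{d_s}$, so $B=0$.

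*Part 2.* Adding environments only shrinks the set of invariant pairs, so we may assume that $m=d_s+1$. The vectors $\mu_e-\mu_1$ with $e\geq2$ then form a basis. Define a smooth map $F$ from the unit sphere to $\mathbb R^{d_s}$ by

$$F(u)^\top(\mu_e-\mu_1)=(u^\top\mu_e)^2-(u^\top\mu_1)^2+\sigma_e^2-\sigma_1^2,\qquad e=2,\dots,m .$$

Then $F(-u)=F(u)$. Moreover, (9) holds for some $L$ if and only if $F(u)=-2\zeta u$.

We claim that $F(u)$ is a multiple of $u$ for some $u$. This is trivial when $d_s=1$. Suppose that it fails for some $d_s\ge2$. Normalizing $F(u)-(u^\top F(u))u$ then defines a smooth self-map $\psi$ of the sphere, with $\psi(-u)=\psi(u)$ and $\psi(u)\perp u$.

The maps $u\mapsto u\cos\vartheta+\psi(u)\sin\vartheta$, for $0\le\vartheta\le\pi/2$, form a homotopy from the identity to $\psi$. For smooth self-maps of a connected closed manifold, the parity of the number of preimages of a regular value is a homotopy invariant (Milnor, 1965, §4). This parity is odd for the identity. It is even for $\psi$, whose preimages come in antipodal pairs. The contradiction proves the claim.

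Take a solution $(u,\zeta,L)$ of (9), and note that $L>0$. Put $b=\beta u$ and $a=(\tfrac12+\beta\zeta)\mu_c/\|\mu_c\|^2$. All the equations (8) reduce to

$$\beta^2L+(\tfrac12+\beta\zeta)^2/\kappa=\tfrac14 .$$

Because $\kappa>1$, the left side is below $1/4$ at $\beta=0$. It tends to infinity as $\beta\to\infty$. So there is a root $\beta>0$, and it gives $b\ne0$.

*Part 3.* First let $m=d_s+1$, and let $\mathbf e_1,\dots,\mathbf e_{d_s}$ be the standard basis. Take $\kappa=1$ and

$$(\mu_1,\sigma_1^2)=(3\mathbf e_1,3),\qquad(\mu_2,\sigma_2^2)=(2\mathbf e_1,5),\qquad(\mu_{j+1},\sigma_{j+1}^2)=(3\mathbf e_1+\mathbf e_j,3)\quad(2\le j\le d_s).$$

With $a=s\mu_c/\|\mu_c\|^2$, the invariance equations are

$$s^2/\kappa+\sigma_e^2\|b\|^2-t_e(1-t_e)=0,\qquad t_e=s+b^\top\mu_e .$$

They hold at $(s,b)=(1/5,\mathbf e_1/5)$, where every risk is at most $2/5$. At this point, the rows of the Jacobian in $(s,b)$ are

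$$(1,\ 3\mathbf e_1),\qquad(\tfrac35,\ \tfrac{12}5\mathbf e_1),\qquad(1,\ 3\mathbf e_1+\tfrac35\mathbf e_j)\quad(2\le j\le d_s).$$

These rows are linearly independent. By the implicit function theorem, the solution persists and varies continuously for all nearby parameters.

Any predictor with $b=0$ has risk at least $1/(1+\kappa)$, which is close to $1/2$. Such a predictor therefore cannot solve IRM. A solution does exist, because (8) defines a nonempty compact set. Deleting environments preserves both invariance and the comparison of risks, which covers $m<d_s+1$. ∎

### A.5 Proof of Theorem 4

Let $N_j$ be the covariance of $T$ under $\pi_j$. Then

$$N_1=\frac IK-\frac{\mathbf 1\mathbf 1^\top}{K^2}\succeq\frac{I}{K^2},\qquad 0\prec N_2\preceq\frac{I}{2K^2},$$

so $N_1-N_2\succ0$.

We may assume that $[A\ B]\ne0$. Let the columns of $U$ be a basis of its row space, and use $U^\top Z$ as the features. In environment $e$, these features equal a constant plus $M_eT$ plus noise, for some matrix $M_e$. The noise has covariance

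$$\Lambda_e=U^\top\mathrm{diag}(\sigma_c^2I,\sigma_e^2I)\,U\succ0 .$$

Under $\pi_j$, the features have covariance $G_{e,j}=\Lambda_e+M_eN_jM_e^\top$. The slope matrix of $f_j$, which by assumption is the same for all $e$, is

$$H_j=G_{e,j}^{-1}M_eN_j=\Lambda_e^{-1}M_e\big(N_j^{-1}+M_e^\top\Lambda_e^{-1}M_e\big)^{-1}.$$

The last expression shows that $H_1$ and $H_2$ have the same column space. If this space is zero, both predictors are constant. Otherwise, replace $U$ by a basis of the column space of $UH_1$. Both predictors are affine functions of the reduced features, so they remain optimal. We may therefore assume that $H_1$ and $H_2$ have full row rank.

Now $M_e=G_{e,j}H_jN_j^{-1}$ also has full row rank. Fix $e,e'$ with $\sigma_e\ne\sigma_{e'}$. Then

$$M_e=LM_{e'},\qquad L=G_{e,j}G_{e',j}^{-1}.$$

The invertible matrix $L$ does not depend on $j$, because $M_{e'}$ has full row rank. Put $Q=M_{e'}(N_1-N_2)M_{e'}^\top\succ0$. Computing $G_{e,1}-G_{e,2}$ in two ways gives

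$$LQL^\top=G_{e,1}-G_{e,2}=L(G_{e',1}-G_{e',2})=LQ .$$

Hence $L=I$. It follows that $M_e=M_{e'}$ and $G_{e,j}=G_{e',j}$, and so $\Lambda_e=\Lambda_{e'}$. If $U_s$ denotes the last $d_s$ rows of $U$, this says that $(\sigma_e^2-\sigma_{e'}^2)U_s^\top U_s=0$. Thus $U_s=0$, and both predictors depend on $Z_c$ alone.

Finally, the representation $\Phi X=Z_c$ is doubly invariant. Its two least-squares fits uniquely minimize the respective risks among affine functions of $Z_c$. ∎
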